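# Sharp Termination Time of Consensus with Reversible Weights in the Presence of Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

*Abstract*—Max-min stopping rules are known to end a delayed consensus iteration in finitely many steps. This article determines how many steps are needed on a fixed connected network with reversible (for example, symmetric) weights $p_{ij}$, self-weights at least $\eta>0$, and arbitrary time-varying delays at most $\bar\tau=B-1$. Let $\lambda$ be the spectral gap of the weights, and let $\mu$ be the gap after each node $i$ is slowed by the factor $1+\bar\tau(1-p_{ii})$. For every $\varepsilon\in(0,1]$, the worst-case number of steps per factor $e$ of accuracy, in the limit of small tolerance, is shown to lie between $1/\mu-3B$ and $(1+\varepsilon)/\mu+\eta^{-B}(2B/\varepsilon)^{C\sqrt B/\varepsilon}$, where $C$ is an absolute constant. Thus, for fixed $\eta$ and $\lambda\to0$, constant maximal delays are asymptotically the worst delays, provided $B$ is at most a fixed fraction of $\log(1/\lambda)/\log(1/\eta)$. This threshold is sharp on bipartite networks with all self-weights equal to $\eta$. The upper bound on the rate extends to average consensus by the ratio method, and a directed ring shows that reversibility cannot be omitted.

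## 1. Introduction

Networks of sensors, vehicles and power converters often agree on a common value by repeated local averaging. Since agreement is reached only in the limit, the agents need a rule for stopping. A designer with a deadline or an energy budget also needs to know when the rule will fire, even if the communication delays fluctuate unpredictably.

Yadav and Salapaka [2] detected approximate agreement by running maximum and minimum consensus alongside the averaging. Prakash, Talukdar, Attree, Yadav and Salapaka [1, Theorem 3.2 and Appendix B] proved that such a rule terminates under bounded delays, fixed or time-varying. Later work treats ratio consensus with delays [3] and switching topologies [4]. These theorems assert that the termination time is finite, without estimating it. The method of [5] obtains the exact average in finite time, at the cost of storing Hankel matrices.

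An estimate of the termination time can be derived from convergence rates for time-varying delays, such as those in [6], [7], [8]. Those rates hold for very general networks, and the resulting times are exponential in the size or diameter of the network. For fixed delays, [9] bounds the spectral gap of a symmetrized augmented chain with a loss quadratic in the delay bound. None of these results identifies the true cost of delays that vary in time.

*Contributions:* Consider reversible weights with self-weights at least $\eta$. Let $T(\rho)$ be the worst-case termination time of the max-min rule for tolerance $\rho$ and unit initial spread. Theorem 3.2 proves that

$$\Big(\frac1\mu-3B\Big)\log\frac1\rho\ \le\ T(\rho)\ \le\ \Theta_\varepsilon\log\frac{\Theta_\varepsilon}{\pi_*\rho}+2T^*,$$

where $\pi_*$ is the smallest stationary probability, $T^*$ is the epoch length of [1], and

$$\Theta_\varepsilon:=\frac{1+\varepsilon}{\mu}+\eta^{-B}\Big(\frac{2B}{\varepsilon}\Big)^{C\sqrt B/\varepsilon}. \tag{1}$$

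The first term of (1) has the exact leading constant. The exponential cost of time variation is only additive, does not depend on the size or shape of the network, and has the optimal exponential rate in $B$. Together these facts locate the delay bound at which time variation begins to matter (Corollary 3.1). The averaging iteration itself is not damped or otherwise modified.

The proof borrows several ideas. The use of a Green function to force two adversarially scheduled reversible walks to meet is due to Coppersmith, Tetali and Winkler [10]; see [11] for walks with moves in transit. Its analytic counterpart is the duality estimate of Pierre and Schmitt [12]. The passage from $L^2$ to $L^p$ follows the Meyers-type argument of Cañizo, Desvillettes and Fellner [13] and relies on a theorem of Lamberton [14]. The additional work here is to compare the delayed iteration with a heat equation without losing a constant factor, and to charge the error of that comparison to the cancellation of mass.

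Section 2 gives the model. Section 3 establishes the convergence rate and the termination time, and Section 4 treats average consensus. Examples are discussed in Section 5, and Section 6 concludes.

## 2. The Consensus Protocol: Background, Definitions and Assumptions

The following notation is used. Logarithms are natural unless a base is shown.

- *Graph and weights:* $G=\{V,E\}$ has $n\ge2$ nodes and diameter at most $D$. The weight $p_{ij}$ is positive if node $i$ receives from node $j$, and zero otherwise. Put $P=[p_{ij}]$ and $L=I-P$.
- *Reversibility:* $P$ is reversible if $\pi_ip_{ij}=\pi_jp_{ji}$ for a positive probability vector $\pi$. Symmetric weights are reversible, as are equal-neighbor weights on an undirected graph. Put $\pi_*=\min_i\pi_i$.
- *Norms:* $\langle f,g\rangle=\sum_i\pi_if_ig_i$ and $\|f\|_q^q=\sum_i\pi_i|f_i|^q$. Products and inequalities of functions on $V$ are pointwise.

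The assumptions are as follows.

A1. $G$ is strongly connected and $P$ is row stochastic.

A2. $p_{ii}\ge\eta>0$ and $\tau_{ii}(k)=0$ for all $i$ and $k$.

A3. The other delays $\tau_{ij}(k)\in\{0,\dots,\bar\tau\}$ are arbitrary. Here $\bar\tau\ge1$, and $B:=\bar\tau+1$.

A4. $P$ is reversible.

A1–A3 form the time-varying model of [1], and A4 is additional. All four are in force unless stated otherwise. The delays in the two directions of a link need not agree. From an arbitrary history $x(-\bar\tau),\dots,x(0)$, the nodes iterate

$$x_i(k+1)=\sum_j p_{ij}\,x_j(k-\tau_{ij}(k)). \tag{2}$$

**Definition 1.** *(Spread)* $S(k)$ is the length of the smallest interval containing all $x_i(k-r)$ with $i\in V$ and $0\le r\le\bar\tau$.

By convexity, all later states lie in this interval. In particular, $S$ is nonincreasing.

**Definition 2.** *(Gaps)* The spectral gap $\lambda$ is the second smallest eigenvalue of $L$. With $d_i:=1+\bar\tau(1-p_{ii})$, the delayed gap is

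$$\mu:=\min_{f\text{ nonconstant}}\ \frac{\langle f,Lf\rangle}{\min_{a\in\mathbb R}\sum_i\pi_id_i(f_i-a)^2}.$$

Since $1\le d_i\le B$, one has $\lambda/B\le\mu\le\lambda$. If all self-weights equal $\eta$, then $\mu=\lambda/(1+\bar\tau(1-\eta))$. For $u$ of $\pi$-mean zero, the Cauchy–Schwarz inequality gives

$$\langle u,L^{-1}u\rangle=\sup_f\frac{\langle u,f\rangle^2}{\langle f,Lf\rangle}\le\frac1\mu\langle u,u/d\rangle. \tag{3}$$

## 3. Termination Time of the Max-Min Algorithm

The iteration (2) is first rewritten as a transport of mass, which is then compared with a heat equation. This yields a convergence rate, from which the termination time follows.

### A. Transport and Cancellation of Mass

Call $(i,r)\in V\times\{0,\dots,\bar\tau\}$ *slot $r$ of node $i$*. A choice of delays $(\tau_{ij})$ defines a stochastic *delay matrix* $A$ on the slots. Its nonzero entries are $A_{(i,0),(j,\tau_{ij})}=p_{ij}$ and $A_{(i,r),(i,r-1)}=1$ for $r\ge1$. With $X(k)_{(i,r)}=x_i(k-r)$, rule (2) reads $X(k+1)=A(k)X(k)$.

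For a row vector $\beta$ on the slots, define

$$u[\beta](i)=\frac1{\pi_i}\sum_r\beta(i,r),\qquad v[\beta](i)=\frac{\beta(i,0)}{\pi_i}.$$

Reversibility gives

$$u[\beta A]=u[\beta]-Lv[\beta]. \tag{4}$$

If $\beta\ge0$, its total mass is denoted by $|\beta|$, and

$$(\beta A)(i,r)\ge\beta(i,r+1),\qquad(\beta A)(i,0)\ge p_{ii}\beta(i,0)+\beta(i,1), \tag{5}$$

where slots beyond $\bar\tau$ are empty.

Fix delay matrices $A_0,A_1,\dots$ and probability row vectors $\alpha_0^+,\alpha_0^-$. Let $c_k$ be supported on the slots $(i,0)$, with $c_k(i,0)=\min\{\alpha_k^+(i,0),\alpha_k^-(i,0)\}$, and set

$$\alpha_{k+1}^\pm=(\alpha_k^\pm-c_k)A_k .$$

Both vectors are nonnegative and have the same nonincreasing mass $m_k$. Moreover,

$$\alpha_k^+-\alpha_k^-=(\alpha_0^+-\alpha_0^-)A_0\cdots A_{k-1}. \tag{6}$$

Write $u_k^\pm=u[\alpha_k^\pm]$, $v_k^\pm=v[\alpha_k^\pm]$ and $\kappa_k=v[c_k]$, so that $\|\kappa_k\|_1=m_k-m_{k+1}$. Finally, put

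$$y_k^\pm=u_k^\pm+u_{k+1}^\pm,\qquad g_k=\min\{y_k^+,y_k^-\},\qquad h_k=\max\{y_k^+,y_k^-\}.$$

**Lemma 3.1.** *For all $k\ge0$, $\ g_k\le2\eta^{-B}\sum_{s=0}^B\kappa_{k+s}$.*

*Proof.* See Appendix A. □

Thus, if both signs are present at a node at nearly the same time, a definite fraction of the smaller mass is soon cancelled.

**Lemma 3.2.** *For all $k,l\ge0$,*
$$\langle v_k^+,v_l^-\rangle\le\sum_{s,t}\|g_s\|_2\|h_t\|_2,$$
*where $s$ and $t$ range over the integers between $k$ and $l$ inclusive.*

*Proof.* See Appendix A. □

Lemma 3.2 reduces overlap at distant times to overlap at adjacent times. Its cost is polynomial in $|k-l|$, whereas the argument of Lemma 3.1 would cost $\eta^{-|k-l|}$. This allows the exact constant and the exact exponential rate to be obtained together.

### B. Comparison with a Heat Equation

Fix $\zeta\in(0,1/100]$, and put $W=B/\zeta$ and $\phi(t)=e^{-|t|/W}/(2W)$. Note that $\phi(t+s)\le e^{|s|/W}\phi(t)$. The *smoothings* of a bounded sequence of row vectors $(\beta_k)_{k\ge0}$ are

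$$M(t)=\sum_{k\ge0}u[\beta_k]\int_{k-1}^k\phi(t-s)\,ds,\qquad N(t)=\sum_{k\ge0}\phi(t-k)\,v[\beta_k],\qquad t\in\mathbb R.$$

Differentiating and using (4) gives

$$M'=-LN+\sum_{k\ge0}\phi(t-k)\,u[\beta_{k+1}-\beta_kA_k]+\phi(t+1)\,u[\beta_0]. \tag{7}$$

**Lemma 3.3.** *Suppose that $\beta_{k+1}\ge e^{-\delta}(\beta_k-\tilde c_k)A_k$ for all $k$, where $0\le\delta\le1/W$, $0\le\tilde c_k\le\beta_k$, and $\tilde c_k$ is supported on the slots $(i,0)$. Put $K(t)=\sum_k\phi(t-k)v[\tilde c_k]$. Then*
$$N/2\le M\le e^{6\zeta}dN+2BK .$$

*Proof.* See Appendix A. □

In the absence of cancellation, mass therefore spends on average at most about $d_i$ steps per visit to node $i$, however the delays are chosen.

Let $\nu$ be the probability vector proportional to $(\pi_id_i)$, and let $\Pi$ replace a function on $V$ by its $\nu$-mean. The operator $\Lambda=\operatorname{diag}(d)^{-1}L$ is self-adjoint on $L^2(\nu)$ with spectral gap $\mu$, and $e^{-t\Lambda}$ is a Markov semigroup. Let $\|\cdot\|_{q,\nu}$ denote the norm of $L^q(\mathbb R\times V,\,dt\otimes\nu)$.

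**Lemma 3.4.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $p=2+c\zeta/\sqrt B$ and $2\le q\le p$. Let $a(t,i)$ be measurable with $e^{-6\zeta}\le a\le2B$. If $Y,f\in L^q(\mathbb R\times V)$ satisfy $Y'=-\Lambda(aY)+f$, then*
$$\|Y\|_{q,\nu}\le\frac{e^{7\zeta}}\mu\|f\|_{q,\nu}+8\sqrt B\,\|\Pi Y\|_{q,\nu}.$$

*Proof.* See Appendix B. □

### C. Rate of Convergence

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds under A1–A4. Let $\varepsilon\in(0,1]$ and let $\Theta=\Theta_\varepsilon$ be given by (1). Then, for all delays and all $k\ge0$,*
$$m_k\le\frac{\Theta}{\pi_*}e^{-k/\Theta}\qquad\text{and}\qquad S(k)\le\frac{\Theta}{\pi_*}e^{-k/\Theta}S(0).$$

*Proof.* The second bound follows from the first. Indeed, take $\alpha_0^\pm$ to be point masses and $A_j=A(k-1-j)$ for $j<k$, and continue the sequence arbitrarily. By (6), any two coordinates of $X(k)$ differ by at most $m_kS(0)$.

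For the first bound, put $\zeta=\varepsilon/100$ and $\gamma=1/\Theta$. If $C$ is large enough, then

$$\gamma\le e^{-12\zeta}\mu,\qquad\gamma\le1/(32W). \tag{8}$$

Write $a\lesssim b$ if $a\le(B/\zeta)^{C'}b$ for an absolute constant $C'$. Steps 1–4 use only (8), so their constants $C'$ do not depend on $C$.

Suppose the bound fails, and let $k_0$ be the first index with $m_{k_0}>e^{-\gamma k_0}/(\gamma\pi_*)$. Since $m_{k_0}\le1$, it follows that $k_0\ge2/\gamma$. Define

$$\bar m(t)=m_{k_0}e^{\gamma\max\{k_0-t,\,0\}},\qquad\chi(t)=\frac{e^{-\zeta\gamma|t-k_0|}}{\bar m(t)},\qquad\chi_k=\chi(k).$$

The choice of $k_0$ and the monotonicity of $m_k$ give

$$m_k\le\bar m(k),\qquad\chi_0\le\gamma\pi_*,\qquad-\zeta\gamma\le\chi'/\chi\le(1+\zeta)\gamma. \tag{9}$$

For a sequence $f=(f_k)$ of functions on $V$, set
$$[f]_q=\Big(\gamma\sum_{k\ge0}\chi_k^q\|f_k\|_q^q\Big)^{1/q}.$$

*Step 1: $[h]_q\lesssim1$ for $2\le q\le p$.*

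Fix a sign and omit it. The cancelled sequence $\alpha_k$ is first dominated by one that loses mass slowly. Put $\sigma=(1+\zeta)\gamma$, $\omega_0=\alpha_0$, and
$$\omega_{k+1}=e^{-\sigma}\omega_kA_k+(1-e^{-\sigma})\alpha_{k+1}.$$
Since $\alpha_{k+1}\le\alpha_kA_k$, induction gives $\alpha_k\le\omega_k$ and $e^{-\sigma}\omega_kA_k\le\omega_{k+1}\le\omega_kA_k$. For $j\le k$ one has $m_j\le e^{\gamma(k-j)}\bar m(k)$, so
$$|\omega_k|=e^{-\sigma k}m_0+(1-e^{-\sigma})\sum_{j=1}^ke^{-\sigma(k-j)}m_j\le\bar m(k)\Big(1+\sigma\sum_{j\ge0}e^{-\zeta\gamma j}\Big)\lesssim\bar m(k).$$
With $\delta=(1+2\zeta)\gamma$, the vectors $\beta_k=\chi_k\omega_k$ therefore satisfy
$$e^{-\delta}\beta_kA_k\le\beta_{k+1}\le e^\delta\beta_kA_k,\qquad|\beta_k|\lesssim e^{-\zeta\gamma|k-k_0|},\qquad u[\beta_0]\le\gamma.$$

Let $M,N$ be their smoothings, and let $Y=M/d$. This function decays exponentially as $|t|\to\infty$. By Lemma 3.3 with $\tilde c_k=0$, one can write $N=aY$ with $e^{-6\zeta}\le a\le2B$. Since $|u[\beta_{k+1}-\beta_kA_k]|\le(e^\delta-1)u[\beta_{k+1}]$, the sum in (7) has absolute value at most $(e^\delta-1)e^{1/W}M\le e^{4\zeta}\gamma M$. Hence
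$$Y'=-\Lambda(aY)+f,\qquad|f|\le e^{4\zeta}\gamma Y+\gamma\phi(t+1).$$
Lemma 3.4 and (8) now give
$$\|Y\|_{q,\nu}\le e^{-\zeta}\|Y\|_{q,\nu}+1+8\sqrt B\,\|\Pi Y\|_{q,\nu}.$$

By Young's inequality, $\|\Pi Y\|_{q,\nu}\le(\sum_k|\beta_k|^q)^{1/q}\lesssim\gamma^{-1/q}$. Thus $\|Y\|_{q,\nu}\lesssim\gamma^{-1/q}$. For $t\in[k-1,k]$ one has $\chi_ku_k\le u[\beta_k]\lesssim Y(t)$, and also $\pi\le B\nu$. It follows that $[u^\pm]_q\lesssim1$, and hence $[h]_q\lesssim1$.

*Step 2: the smoothed flows overlap.*

Let $M^\pm,N^\pm$ be the smoothings of $(\alpha_k^\pm)$. It will be shown that

$$\gamma\int\chi^2\langle N^+,N^-\rangle\,dt\gtrsim1. \tag{10}$$

Put $M=M^+-M^-$, $N=N^+-N^-$ and $Z=\sum_\pm\langle M^\pm,M^\pm/d\rangle$. Lemma 3.3 applies with $\delta=0$ and $\tilde c_k=c_k$. Here $K\le\min\{N^+,N^-\}$, so $M^\pm\le4BN^\pm$. Multiplying the upper bound of that lemma by $M^\pm/d$ yields
$$\langle M^\pm,M^\pm/d\rangle\le e^{6\zeta}\langle M^\pm,N^\pm\rangle+8B^2\langle N^+,N^-\rangle .$$
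Each cross term $\langle M^\pm,N^\mp\rangle$ is at most $4B\langle N^+,N^-\rangle$. Therefore

$$\langle M,N\rangle\ge e^{-6\zeta}Z-24B^2\langle N^+,N^-\rangle. \tag{11}$$

The function $M(t)$ has $\pi$-mean zero. By (3), $Q=\langle M,L^{-1}M\rangle$ satisfies $0\le Q\le Z/\mu$. By (6) and (7),
$$Q'=-2\langle M,N\rangle+2\phi(t+1)\langle L^{-1}M,\,u_0^+-u_0^-\rangle .$$
The last inner product is at most $1/(\mu\pi_*^2)$ in absolute value, because $|M|$ and $|u_0^+-u_0^-|$ are at most $1/\pi_*$. Also, $\int\chi^2\phi(t+1)\,dt\le2\chi_0^2\le2\gamma^2\pi_*^2$. Multiply the identity for $Q'$ by $\chi^2$ and integrate by parts. The boundary terms vanish, since $Q$ is bounded and $\chi$ decays. By (8) and (9),

$$\int\chi^2\langle M,N\rangle\le\int\chi\chi'Q+\frac{2\gamma^2}{\mu}\le e^{-11\zeta}\int\chi^2Z+2\gamma. \tag{12}$$

For $t\in[k_0-1/\gamma,k_0]$, the interval $[t-W,t]$ lies in $[0,k_0]$. The $\pi$-mean of $M^+(t)$ is then at least $m_{k_0}/4$, while $\chi(t)\ge e^{-2}/m_{k_0}$. Consequently
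$$\int\chi^2Z\ge\frac1{1000B\gamma}\ge\frac{2\gamma}\zeta .$$
Since $e^{-6\zeta}-e^{-11\zeta}\ge4\zeta$, inequalities (11) and (12) give
$$24B^2\int\chi^2\langle N^+,N^-\rangle\ge3\zeta\int\chi^2Z\ge\frac{3\zeta}{1000B\gamma},$$
which proves (10).

*Step 3: $[g]_2\gtrsim1$.*

By (8) and (9), $\chi(t)\phi(t-k)\le\chi_ke^{-|t-k|/(2W)}$. Hence
$$\int\chi^2\langle N^+,N^-\rangle\lesssim\sum_{k,l}\chi_k\chi_l\,e^{-|k-l|/(4W)}\langle v_k^+,v_l^-\rangle .$$
Apply Lemma 3.2 to each term. For $s,t$ between $k$ and $l$, one has $\chi_k\chi_l\le e^{|k-l|/(8W)}\chi_s\chi_t$. Fix the offsets $l-k$, $s-k$ and $t-k$, and apply the Cauchy–Schwarz inequality to the sum over $k$. With (10), this gives
$$1\lesssim\sum_{j\ge0}(j+1)^2e^{-j/(8W)}\,[g]_2[h]_2\lesssim[g]_2[h]_2 .$$
The claim follows from Step 1.

*Step 4: $[g]_1\lesssim\gamma\eta^{-B}$.*

Summation by parts and (9) give
$$\sum_k\chi_k\|\kappa_k\|_1=\chi_0+\sum_{k\ge1}(\chi_k-\chi_{k-1})m_k\le1+2\gamma\sum_ke^{-\zeta\gamma|k-k_0|}\lesssim1 .$$
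Since $\chi_k\le2\chi_{k+s}$ for $0\le s\le B$, the claim follows from Lemma 3.1.

*Step 5: conclusion.*

Let $\vartheta=(p-2)/(p-1)$, so that $2=\vartheta+p(1-\vartheta)$ and $\vartheta\ge c\zeta/(2\sqrt B)$. Hölder's inequality, the bound $g\le h$, and Steps 1, 3 and 4 give
$$1\lesssim[g]_2^2\le[g]_1^{\vartheta}\,[h]_p^{\,p(1-\vartheta)}\lesssim(\gamma\eta^{-B})^\vartheta .$$
Thus $\Theta\le\eta^{-B}(B/\zeta)^{C_1\sqrt B/\zeta}$ for an absolute constant $C_1$ that does not depend on $C$. This contradicts (1) when $C$ is large enough. □

### D. Distributed Termination

The stopping rule is that of [1], with epoch length $T^*=DB+\bar\tau$. The one change is that each node starts an epoch from its last $B$ states rather than from its current state alone.

---

**Algorithm 1:** Max-min termination at node $i$

**Input:** initial history, $D$, $\bar\tau$, $\rho$, row $i$ of $P$.

1. At time $\theta T^*$ with $\theta\ge1$: if $\overline z_i-\underline z_i<\rho$, stop and output $x_i$.
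2. At time $\theta T^*$ with $\theta\ge0$, if not stopped: reset $\overline z_i$ and $\underline z_i$ to the maximum and minimum of $x_i(\theta T^*-r)$ over $0\le r\le\bar\tau$.
3. At every step: send $(x_i,\overline z_i,\underline z_i,\theta)$ and apply (2). Replace $\overline z_i$ by the maximum, and $\underline z_i$ by the minimum, of its own value and the corresponding received values that carry the current $\theta$.

---

A register value crosses a link within $B$ steps, so the global extremes reach every node within $DB\le T^*$ steps. All nodes therefore stop together at time $k+T^*$, where $k$ is the first multiple of $T^*$ with $S(k)<\rho$. Their outputs are within $\rho$ of one another and of the limit of (2).

For $0<\rho<1$, let $T(\rho)$ be the supremum of the stopping time over all delays and all histories with $S(0)\le1$.

**Theorem 3.2.** *Suppose A1–A4 hold.*

*(a) For every $\varepsilon\in(0,1]$, $\ T(\rho)\le\Theta_\varepsilon\log\dfrac{\Theta_\varepsilon}{\pi_*\rho}+2T^*$.*

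*(b) $T(\rho)\ge(1/\mu-3B)\log(1/\rho)$. This holds already with the constant delay $\bar\tau$ on every link between distinct nodes.*

*(c) Suppose that $G$ is bipartite apart from its self-loops, that all self-weights equal $\eta$, and that $\eta^B\le1/4$. Then $T(\rho)\ge\frac14B\eta^{-B}\log(1/\rho)$.*

*Proof.* (a) By Theorem 3.1, $S(k)<\rho$ whenever $k>\Theta_\varepsilon\log(\Theta_\varepsilon/(\pi_*\rho))$. Rounding up to a multiple of $T^*$ and completing that epoch adds at most $2T^*$.

(b) Assume $1/\mu>3B$, as otherwise there is nothing to prove. With constant delays $\bar\tau$, the sequence $x(k)=e^{-sk}f$ solves (2) exactly when $(Lf)_i=b_i(s)f_i$ for all $i$, where
$$b_i(s)=(1-p_{ii})(1-e^{-s\bar\tau})+e^{-s\bar\tau}(1-e^{-s}).$$
For $s\ge0$ one has $b_i(s)\ge se^{-sB}d_i$. Define $s_0$ by $1/s_0=1/\mu-2B$. Then $s_0B<1$, so $s_0e^{-s_0B}\ge s_0/(1+2s_0B)=\mu$.

The quadratic form of $L-\operatorname{diag}b(s_0)$ is thus nonpositive on the plane spanned by the constants and a minimizer in Definition 2. Hence the second smallest eigenvalue of $L-\operatorname{diag}b(s)$ is nonpositive at $s_0$. It equals $\lambda>0$ at $s=0$, so it vanishes at some $s\in(0,s_0]$.

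The corresponding solution is not constant in time, so it can be scaled to have $S(0)=1$. Then $S(k)=e^{-sk}$, and the claim follows.

(c) Take $\tau_{ij}(k)=k\bmod B$ for $i\ne j$, and a constant history equal to $\pm\frac12$ on the two sides of $G$. Induction gives

$$x(jB+r)=(2\eta^r-1)\,x(jB),\qquad0\le r\le B. \tag{13}$$

Since $S$ is nonincreasing, $S(k)\ge(1-2\eta^B)^{\lceil k/B\rceil}\ge\exp(-4\eta^B\lceil k/B\rceil)$. If $S(k)<\rho$, then $k+T^*\ge k+B>\frac14B\eta^{-B}\log(1/\rho)$. □

Define the worst-case time constant by
$$\Theta^*=\limsup_{\rho\to0}\frac{T(\rho)}{\log(1/\rho)}.$$

**Corollary 3.1.** *Fix $\eta,\delta\in(0,1)$. Consider a sequence of networks and delay bounds that satisfy A1–A4, with $\lambda\to0$.*

*(a) If $B\le(1-\delta)\dfrac{\log(1/\lambda)}{\log(1/\eta)}$, then $\mu\Theta^*\to1$.*

*(b) If $B\ge(1+\delta)\dfrac{\log(1/\lambda)}{\log(1/\eta)}$, and the networks are bipartite with all self-weights equal to $\eta$, then eventually $\mu\Theta^*\ge\lambda^{-\delta}/4$.*

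*Proof.* (a) For fixed $\varepsilon$, the second term of (1) is at most $\lambda^{-1+\delta-o(1)}$. Since $\mu\le\lambda$, Theorem 3.2(a) gives $\limsup\mu\Theta^*\le1+\varepsilon$. Since $\mu B\to0$, Theorem 3.2(b) gives $\liminf\mu\Theta^*\ge1$.

(b) This follows from Theorem 3.2(c) and $\mu\ge\lambda/B$. □

**Remark 1.** The test in [1] uses current states only, so it fires no later than Algorithm 1. Theorem 3.2(a) therefore also bounds the termination time in [1, Theorem 3.2] whenever A4 holds. Section 5-C explains why the last $B$ states are used here.

## 4. Average Consensus Protocol

The limit of (2) depends on the delays. The average $\bar x$ of the initial values is obtained instead by the ratio consensus of Hadjicostis and Charalambous [15], whose max-min termination is studied in [3].

Node $j$ holds a pair $(x_j,w_j)$ with $w_j(0)=1$, and nothing is initially in transit. At step $k$ it keeps the fraction $p_{jj}$ of its pair and sends the fraction $p_{ji}$ to node $i$. That packet is added to the pair of node $i$ at time $k+1+\tau_{ji}(k)$. If slot $r$ records what will arrive in $r$ steps, both components evolve by $\beta\mapsto\beta A_k$. On an undirected graph, splitting equally among a node and its neighbors satisfies A4.

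Put
$$\ell=\Big\lceil\frac{\log(2/\pi_*)}{\min\{\lambda,\eta\}}\Big\rceil,\qquad w_*=\tfrac12\,\eta^{2B}\,\pi_*^{\,2B\log\ell+2}.$$

**Lemma 4.1.** *For all $i\in V$ and $k\ge B\ell$, $\ w_i(k)\ge nw_*$.*

*Proof.* See Appendix C. □

---

**Algorithm 2:** Run the ratio iteration in place of (2). Apply the registers and the test of Algorithm 1 to the ratios $x_i/w_i$, ignoring negative times. On stopping, output $x_i/w_i$.

---

**Theorem 4.1.** *Suppose A1–A4 hold, the initial values lie in an interval of length one, and $0<\rho<1$. For every $\varepsilon\in(0,1]$ and all delays, Algorithm 2 stops by time*
$$\Theta_\varepsilon\log\frac{2\Theta_\varepsilon}{\pi_*w_*\rho}+B\ell+3T^*,$$
*and every output is within $\rho$ of $\bar x$.*

*Proof.* Each pair held or in transit at time $k$ has a ratio that some node held during $[k-\bar\tau,k]$. Both $\bar x$ and all later ratios are convex combinations of these ratios. This proves the accuracy claim.

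The initial vector of $x-\bar xw$ equals $s(\alpha_0^+-\alpha_0^-)$ for two probability vectors and some $0\le s\le n$. By (6), $|x_i(k)-\bar xw_i(k)|\le nm_k$. Theorem 3.1 and Lemma 4.1 then give
$$\Big|\frac{x_i(k)}{w_i(k)}-\bar x\Big|\le\frac{\Theta_\varepsilon}{\pi_*w_*}e^{-k/\Theta_\varepsilon}\qquad(k\ge B\ell).$$
Once the right side is below $\rho/2$, the algorithm stops within a further $\bar\tau+2T^*$ steps. □

## 5. Examples and Discussion

### A. Undirected Ring

Consider a ring of even length $n$ with self-weight $1/2$ and neighbor weights $1/4$. Here $\lambda=\sin^2(\pi/n)$, where $\pi$ denotes the circle constant. Fix $\delta>0$. By Corollary 3.1,
$$\Theta^*=(1+o(1))\Big(1+\frac{\bar\tau}2\Big)\frac{n^2}{\pi^2}\qquad\text{if }\bar\tau\le(2-\delta)\log_2n .$$
If $\bar\tau\ge(2+\delta)\log_2n$, then $\Theta^*$ exceeds this expression by at least a positive power of $n$.

### B. Directed Ring

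Double stochasticity is not a substitute for A4.

**Proposition 5.1.** *Let $p_{ii}=p_{i,i+1}=1/2$, with indices modulo $n$, and let $\bar\tau\ge1$. Then*
$$T(1/2)\ge\tfrac14\exp\big((\bar\tau+4)(n-8)/32\big).$$

*Proof.* Put $H=2+\bar\tau/2$, and give the pair $(i,k)$ the phase $k+Hi$ modulo $Hn$. Let $\psi(i,k)\in[-Hn/4,Hn/4)$ be its displacement from the nearer of the two centers $0$ and $Hn/2$. Let the history be $1$ where that center is $0$, and $0$ elsewhere. Choose $\tau_{i,i+1}(k-1)=\bar\tau$ if $\psi(i,k)\ge0$, and $0$ otherwise.

By (2), $x_i(k)$ is the expected history value at the end of a backward random walk of at most $k$ steps. Stop this walk when its displacement $\psi$ from its initial center reaches $Hn/4$ in absolute value. When $\psi\ge0$, the two equally likely increments are $-1$ and $1-\bar\tau/2$. When $\psi<0$, they are $-1$ and $1+\bar\tau/2$.

If $|\psi|\ge H$, one step multiplies the expectation of $e^{|\psi|/4}$ by at most
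$$\tfrac12\max\{e^{-1/4}+e^{1/8},\ e^{1/4}+e^{-3/8}\}<1 .$$
If $|\psi|<H$, the next value of $e^{|\psi|/4}$ is at most $e^{H/2}$. By Markov's inequality, a walk that starts with $|\psi|\le H/2$ is stopped with probability at most $(k+1)e^{H/2-Hn/16}$.

At every time there is a node within $H/2$ of each center. Hence $S(k)\ge1-2(k+1)e^{-H(n-8)/16}$, which gives the claim. □

### C. The Need for Past States in the Test

Take two nodes with all weights $1/2$, $D=1$, $B=8$ and $x(0)=(1,-1)$. Use the delays of (13), and let $\rho\le1/2$. Here $T^*=15$.

The first epoch boundary at which the current states are within $\rho$ is $k=105$, where both equal zero. A test on current states alone therefore stops at $k=120$. At that time the states differ by $2(1-2^{-7})^{15}>1.7$. The reset in Algorithm 1 prevents such a premature stop.

## 6. Conclusion

For fixed reversible weights with self-weights bounded below, the worst-case time constant of max-min termination has been determined asymptotically for small spectral gap. Below a logarithmic threshold on the delay bound it is $(1+o(1))/\mu$, and constant delays attain it. Above the threshold, time-varying delays are much more costly on bipartite networks with equal self-weights.

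Two questions remain open here. One is whether the factor $(2B/\varepsilon)^{C\sqrt B/\varepsilon}$ in (1) can be made polynomial. The other is the exact threshold for networks that are not bipartite.

## Appendix A: Proofs of Lemmas 3.1–3.3

### A. Proof of Lemma 3.1

Fix a node $i$, a sign, and $j\in\{k,k+1\}$. Put $a_r=\alpha_j^\pm(i,r)/\pi_i$. By (5), for $l\ge j$,
$$v_{l+1}^\pm(i)\ge\eta v_l^\pm(i)-\kappa_l(i)+a_{l+1-j}.$$
Iterate from $v_j^\pm(i)=a_0$. Since $\bar\tau\le k+B-j\le B$, every $a_r$ appears with a coefficient of at least $\eta^B$. Hence
$$v_{k+B}^\pm\ge\eta^Bu_j^\pm-\sum_{s=0}^{B-1}\kappa_{k+s}.$$
Average over the two values of $j$ and take the minimum over the signs. The left side becomes $\kappa_{k+B}$, and the first term on the right becomes $\eta^Bg_k/2$. □

### B. Proof of Lemma 3.2

By symmetry between the signs, assume $k\le l$. From (4),
$$u_{s+1}^\pm=u_s^\pm-Lv_s^\pm-P\kappa_s .$$
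Since $L$ is self-adjoint and $\langle v_s^+,P\kappa_t\rangle\ge0$,
$$\langle u_s^+-u_{s+1}^+,v_t^-\rangle=\langle v_s^+,Lv_t^-\rangle+\langle P\kappa_s,v_t^-\rangle\le\langle v_s^+,u_t^--u_{t+1}^-\rangle+\langle P\kappa_s,v_t^-\rangle .$$
Sum over $k\le s<t\le l$. The left side telescopes in $s$, and the first term on the right telescopes in $t$. Dropping the terms $-\langle v_s^+,u_{l+1}^-\rangle$ leaves
$$\sum_{t=k}^l\langle u_k^+,v_t^-\rangle\le\sum_{s=k}^l\big(\langle u_s^+,v_s^-\rangle+\langle v_s^+,u_{s+1}^-\rangle\big)+\sum_{k\le s<t\le l}\langle P\kappa_s,v_t^-\rangle .$$

The left side is at least $\langle v_k^+,v_l^-\rangle$. Each term of the first sum on the right is at most $\langle y_s^+,y_s^-\rangle=\langle g_s,h_s\rangle\le\|g_s\|_2\|h_s\|_2$. Each term of the second is at most $\|g_s\|_2\|h_t\|_2$, because $\kappa_s\le g_s$, $v_t^-\le h_t$, and $P$ is a contraction on $L^2(\pi)$. □

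### C. Proof of Lemma 3.3

Since $u[\beta_k]\ge v[\beta_k]$, one has $M\ge e^{-1/W}N\ge N/2$.

For the upper bound, fix a node $i$, evaluate all functions there, and put $a_k=\beta_k(i,1)/\pi_i$. By (5) and the hypothesis,
$$u[\beta_k]\le v[\beta_k]+e^{\delta B}\sum_{s=0}^{\bar\tau-1}a_{k+s},\qquad a_k\le e^\delta v[\beta_{k+1}]-p_{ii}v[\beta_k]+v[\tilde c_k].$$
The second inequality gives
$$\sum_k\phi(t-k)a_k\le(e^{2/W}-p_{ii})N+K\le(1-p_{ii}+3\zeta/B)N+K .$$
Each of $\delta B$, $B/W$ and $1/W$ is at most $\zeta$. The first inequality therefore gives
$$M\le e^{3\zeta}\Big(N+\bar\tau\sum_k\phi(t-k)a_k\Big)\le e^{3\zeta}(d_i+3\zeta)N+2BK\le e^{6\zeta}d_iN+2BK .\qquad\square$$

## Appendix B: Proof of Lemma 3.4

The following case of Lamberton's theorem [14] is used.

*Let $\mathcal A$ be a nonnegative self-adjoint operator on $L^2(\Omega)$, with $\Omega$ $\sigma$-finite, such that $e^{-t\mathcal A}$ is a contraction on every $L^q(\Omega)$, $1\le q\le\infty$. Then, for $1<q<\infty$, the map $f\mapsto\int_0^t\mathcal Ae^{-(t-s)\mathcal A}f(s)\,ds$ is bounded on $L^q((0,1)\times\Omega)$.*

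For $q=4$, the bound is uniform over all finite reversible Markov generators. Otherwise, the direct sum of a sequence with unbounded norms would contradict the theorem. This class of generators is closed under positive scaling, so the same bound holds on every time interval, and hence on $\mathbb R$.

Below, scalars are complex and $\|\cdot\|_q$ stands for $\|\cdot\|_{q,\nu}$ or the corresponding operator norm. Put $b=\sqrt B$ and
$$\mathcal Rf(t)=\int_{-\infty}^tb\Lambda e^{-(t-s)b\Lambda}f(s)\,ds,\qquad\mathcal Jf(t)=\int_{-\infty}^te^{-(t-s)b\Lambda}(I-\Pi)f(s)\,ds .$$

*Bounds on $\mathcal R$ and $\mathcal J$.* On an eigenvector of $b\Lambda$ with eigenvalue $l\ge0$, the operator $2\mathcal R-I$ has Fourier multiplier $(l-\mathrm i\xi)/(l+\mathrm i\xi)$. Its $L^2$ norm is therefore one. Its $L^4$ norm is at most an absolute constant $C_4\ge e$. Let $p_0=2+1/(8b\log C_4)$. By the Riesz–Thorin theorem,
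$$\|2\mathcal R-I\|_q\le C_4^{\,q-2}\le1+\frac1{4b}\qquad(2\le q\le p_0).$$
The operator $e^{-tb\Lambda}(I-\Pi)$ has norm at most $e^{-b\mu t}$ on $L^2(\nu)$ and at most $2$ on $L^\infty$. Its norm on $L^q(\nu)$, $2\le q\le4$, is thus at most $2e^{-b\mu t/2}$. Hence $\|\mathcal J\|_q\le4/(b\mu)$.

*A first estimate.* Put $Y_\pm=(1\pm a/b)Y$, as in the classical reduction of a planar elliptic equation to a Beltrami equation. Since $1/(2b)\le a/b\le2b$,
$$|Y|\le|Y_+|,\qquad|Y_-|\le\frac{2b-1}{2b+1}|Y_+|\le\Big(1-\frac1{2b}\Big)|Y_+| .$$
The equation for $Y$ reads $Y'+b\Lambda Y=b\Lambda Y_-+f$. The equation $Y'+b\Lambda Y=0$ has no nonzero solution in $L^q(\mathbb R\times V)$, so $(I-\Pi)Y=\mathcal RY_-+\mathcal Jf$. Therefore
$$Y_+=2Y-Y_-=(2\mathcal R-I)Y_-+2\Pi Y+2\mathcal Jf .$$
The first term on the right has norm at most $(1-\frac1{4b})\|Y_+\|_q$. It follows that

$$\|Y\|_q\le8b\,\|\Pi Y\|_q+8b\,\|\mathcal Jf\|_q\qquad(2\le q\le p_0). \tag{14}$$

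*The sharp constant.* Consider a solution $U$ of $U'=-\Lambda(aU)+(I-\Pi)f$ with $\Pi U=0$. The energy $\mathcal E=\langle U,\Lambda^{-1}U\rangle_\nu$ satisfies

$$\mathcal E'=-2\langle aU,U\rangle_\nu+2\operatorname{Re}\langle\Lambda^{-1}U,f\rangle_\nu. \tag{15}$$

For $f=0$ this gives exponential decay. As $V$ is finite, variation of constants from $-\infty$ therefore defines a linear solution operator $\mathcal T:f\mapsto U$ that is bounded on every $L^q$.

Integrating (15) over $\mathbb R$ gives $\|\mathcal T\|_2\le e^{6\zeta}/\mu$. Estimate (14) gives $\|\mathcal T\|_{p_0}\le32/\mu$. Set $p=2+\zeta(p_0-2)/8$, which has the form stated in the lemma. For $2\le q\le p$, the interpolation parameter between $2$ and $p_0$ is at most $2(q-2)/(p_0-2)\le\zeta/4$. By the Riesz–Thorin theorem,
$$\|\mathcal T\|_q\le32^{\zeta/4}e^{6\zeta}/\mu\le e^{7\zeta}/\mu .$$

Finally, $Y-\mathcal Tf$ solves the equation with forcing $\Pi f$ and has the same $\nu$-mean as $Y$. Since $\mathcal J\Pi f=0$, estimate (14) gives $\|Y-\mathcal Tf\|_q\le8b\|\Pi Y\|_q$. Adding the two bounds proves the lemma. □

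## Appendix C: Proof of Lemma 4.1

Start a particle in slot $0$ of a uniformly random node, and move it by the delay matrices. Then $w_i(k)/n$ is the probability that it occupies $(i,0)$ at time $k$. Its successive positions in slot $0$ form a Markov chain with matrix $P$. Each move of this chain takes between $1$ and $B$ time steps, and a self-loop takes exactly one.

All nontrivial eigenvalues of $P$ have modulus at most $1-\min\{\lambda,\eta\}$. The spectral decomposition gives $P^\ell(j,i)\ge\pi_i/2$ for all $j$, and $P^{2m}(i,i)\ge\pi_i$ for all $m$.

Let $R$ denote the time remaining until $k$. Wait for the first visit to slot $0$ with $R<B(\ell+1)$. At that visit $R\ge B\ell$. Then require the following events in turn.

1. The next $\ell$ moves end at $i$. This has conditional probability at least $\pi_*/2$ and leaves $0\le R<2B\ell$.
2. While $R\ge2B$, the next $2\lfloor R/(2B)\rfloor$ moves return to $i$. Each such stage has conditional probability at least $\pi_*$. It keeps $R\ge0$ and multiplies $R$ by at most $1-1/(2B)$. There are thus at most $2B\log\ell+1$ stages.
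3. The remaining $R<2B$ moves are self-loops. This has conditional probability at least $\eta^{2B}$.

On these events the particle is at $(i,0)$ at time $k$. By the strong Markov property, their joint probability is at least $w_*$. □

## References

[1] M. Prakash, S. Talukdar, S. Attree, V. Yadav, and M. V. Salapaka, "Distributed finite-time termination of consensus in the presence of delays," arXiv:1701.00021.

[2] V. Yadav and M. V. Salapaka, "Distributed protocol for determining when averaging consensus is reached," in *45th Annual Allerton Conference*, 2007, pp. 715–720.

[3] M. Prakash, S. Talukdar, S. Attree, S. Patel, and M. V. Salapaka, "Distributed finite time termination of ratio consensus for averaging in the presence of delays," arXiv:1704.08297.

[4] G. Saraswat, V. Khatana, S. Patel, and M. V. Salapaka, "Distributed finite-time termination for consensus algorithm in switching topologies," arXiv:1909.00059.

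[5] T. Charalambous, Y. Yuan, T. Yang, W. Pan, C. N. Hadjicostis, and M. Johansson, "Distributed finite-time average consensus in digraphs in the presence of time delays," *IEEE Transactions on Control of Network Systems*, vol. 2, no. 4, pp. 370–381, 2015.

[6] M. Cao, A. S. Morse, and B. D. O. Anderson, "Reaching a consensus in a dynamically changing environment: Convergence rates, measurement delays, and asynchronous events," *SIAM Journal on Control and Optimization*, vol. 47, no. 2, pp. 601–623, 2008.

[7] A. Nedić and A. Ozdaglar, "Convergence rate for consensus with delays," *Journal of Global Optimization*, vol. 47, no. 3, pp. 437–456, 2010.

[8] M. Assran and M. Rabbat, "Asynchronous gradient-push," arXiv:1803.08950.

[9] K. I. Tsianos and M. G. Rabbat, "The impact of communication delays on distributed consensus algorithms," arXiv:1207.5839.

[10] D. Coppersmith, P. Tetali, and P. Winkler, "Collisions among random walks on a graph," *SIAM Journal on Discrete Mathematics*, vol. 6, no. 3, pp. 363–374, 1993.

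[11] R. Eguchi, F. Ooshita, M. Inoue, and S. Tixeuil, "Meeting times of non-atomic random walks," arXiv:2305.11590.

[12] M. Pierre and D. Schmitt, "Blowup in reaction-diffusion systems with dissipation of mass," *SIAM Journal on Mathematical Analysis*, vol. 28, no. 2, pp. 259–269, 1997.

[13] J. A. Cañizo, L. Desvillettes, and K. Fellner, "Improved duality estimates and applications to reaction-diffusion equations," arXiv:1304.4040.

[14] D. Lamberton, "Équations d'évolution linéaires associées à des semi-groupes de contractions dans les espaces $L^p$," *Journal of Functional Analysis*, vol. 72, pp. 252–262, 1987.

[15] C. N. Hadjicostis and T. Charalambous, "Average consensus in the presence of delays in directed graph topologies," *IEEE Transactions on Automatic Control*, vol. 59, no. 3, pp. 763–768, 2014.
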